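# How Many Images Identify a Factorial Articulation Family?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Doshi-Velez describe all minimal nonnegative matrix factorizations (NMFs) of a binary separable factorial articulation family with $P$ parts in $A\ge3$ articulations, assuming that all $A^P$ images are observed. We determine exactly how far this assumption can be weakened. An explicit set of $PA+1$ images has the same factorizations, and every smaller set has spurious ones. We also find the exact minimum when the parts have unequal numbers of articulations. For random images, with high probability the spurious factorizations disappear at the first moment when there are more than $PA$ images and every articulation has appeared twice. In the exceptional case $A=2$, we show that the factorizations of $2P+1$ random images are indexed by the matchings of the parts.

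## 1. Introduction

Nonnegative matrix factorization writes a data matrix as $S=WH$ with $W,H\ge0$, so that each observation is a sum of nonnegative parts. Interpreting these parts requires knowing which other factorizations fit the same data.

A standard model for this question is due to Donoho and Stodden [3]. Each image shows $P$ parts, each in one of $A$ articulations, giving $R=PA$ generators. Pan and Doshi-Velez [10] observed that, with binary weights, these data have rank less than their nonnegative rank $R$. They determined the resulting non-uniqueness, which they call Type II. Both papers assume that every combination of articulations is observed.

The usual identifiability criteria do not remove this assumption, because they require $\operatorname{rank}S=R$ [6, 8, 9]. The recent criterion of Wang and Yuan [14] reduces, for matrices, to separability of both factors. Algorithms for separable NMF [1] find a separable factorization but do not exclude other kinds. For an $n\times n$ matrix of independent Bernoulli entries with density $1/n\ll p\le1/2$, Pourmoradnasseri and Theis [11] show that $(1-o(1))n$ rectangles are needed to cover the ones. Such an estimate gives neither the exact nonnegative rank nor uniqueness.

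In this paper, we find the exact number of images needed, both for designed samples (Theorem 2) and for random ones (Theorems 3 and 4). Competing factorizations are arbitrary: they need not be separable, binary or factorial, or lie in a prescribed subspace.

## 2. Brief Review of Factorial Articulation Families

There are $P\ge2$ parts. Part $p$ has *articulations* $(p,0),\dots,(p,A_p-1)$, and $R=\sum_pA_p$. An *image* chooses one articulation of each part, and we identify it with its indicator vector. A *sample* is a matrix $H\in\{0,1\}^{R\times N}$ whose columns are images.

The data are $S=WH$, where $W\in\mathbb R_+^{M\times R}$ is *separable*: some $R$ of its rows form a monomial matrix. Unless stated otherwise, a *factorization* is nonnegative and has $R$ rank-one terms, some possibly zero. We identify factorizations that differ by permutation and scaling.

**Theorem 1** ([3]; [10, Section 5]). *Let every $A_p$ equal $A\ge3$, and let $H$ contain every image. Then $\operatorname{rank}_+(WH)=R$. The factorization is unique if and only if no row of $W$ is positive on all articulations of some part.*

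The positivity condition is printed with a weak inequality in [10], but the strict one is intended. Our proofs do not use Theorem 1.

A *rectangle* is a nonempty set $X\times Y$ of positive entries, where $X$ is a set of rows and $Y$ a set of columns. The supports of the nonzero terms of a factorization are rectangles covering all positive entries. For this method, see Fiorini et al. [5]. The complete sample is the slack matrix of a product of simplices, so its nonnegative rank also follows from [13].

Call a row vector *trivial* if it equals a constant $t_p$ on each part $p$, with $\sum_pt_p=0$. Trivial vectors annihilate all images, so $\operatorname{rank}H\le R-P+1$.

## 3. Characterizing the Smallest Samples

**Definition 1.** A nonnegative matrix $G$ is *rigid* if $G=W'H'$, with $W',H'\ge0$ and $W'$ square, forces $W'$ to be monomial. A sample is *faithful* if it is rigid and has rank $R-P+1$.

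Rigidity is a one-sided, rectangular version of the primality of Richman and Schneider [12]. Both properties persist when images are added. A faithful sample yields the whole conclusion of Theorem 1.

**Proposition 1.** *Let $H$ be faithful and $W$ separable. Then $\operatorname{rank}_+(WH)=R$, and the factorizations of $WH$ are the pairs $(W+Z,H)$ such that $W+Z\ge0$ and every row of $Z$ is trivial. They form a product of $(P-1)$-simplices, one for each row of $W$ that is positive on a whole part.*

*Proof.* Let $WH=W'H'$. Restricting to the rows where $W$ is a monomial matrix $D$ gives $H=(D^{-1}W'_0)H'$. Thus $W'_0$ is monomial, and we may take $H'=H$. This also excludes shorter factorizations, which could be padded with a zero column.

Now $(W'-W)H=0$. By the rank assumption, this holds exactly when each row of $W'-W$ is trivial. In row $i$ the constraints are $t_p\ge-\min_aW_{i,(p,a)}$ and $\sum_pt_p=0$. They define a $(P-1)$-simplex if one of the minima is positive, and a point otherwise. ∎

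There are two simple obstructions. The second is a case of the support condition in [6].

**Proposition 2.** *Suppose $N\le R$, or some articulation appears at most once in $H$. Then, for every $W\ge0$, the matrix $WH$ has a factorization whose right factor is not equivalent to $H$. In particular, $H$ is not rigid.*

*Proof.* If $N\le R$, pad $(WH)I_N$ with zeros. Otherwise write $w_v$ for the columns of $W$ and $h_v$ for the rows of $H$. If $h_v=0$, replace $w_v$ by zero and $h_v$ by a nonzero row. If $h_v$ has a single one, choose $u\ne v$ with $h_u\ge h_v$, and replace $h_u$ by $h_u-h_v$ and $w_v$ by $w_v+w_u$. Each operation changes the number of nonzero entries of the right factor. ∎

The resulting lower bound is always attained.

**Theorem 2.** *If $P\ge2$ and all $A_p\ge3$, the smallest faithful sample has exactly*
$$\max\{R+1,\ 2\max_pA_p\}$$
*images. When all $A_p=A$, this number is $PA+1$.*

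The construction joins a cycle of images to a path. The cycle supplies the fooling set for the cube from [5], which bounds the number of terms but leaves many factorizations. The path eliminates the alternatives.

**Lemma 1.** *Let $k,m\ge1$. Let $G$ be a binary matrix with "common" rows $(p,0),(p,1)$ for $1\le p\le k$, "rare" rows $\rho_1,\dots,\rho_m$, and columns $y_w$ $(w\in\mathbb Z_{2k})$ and $z_0,\dots,z_m$. Then $G$ is rigid provided that:*

1. *among the columns $y_w$, row $(p,1)$ has its ones at $w=p,\dots,p+k-1$, and row $(p,0)$ at the other indices;*
2. *$\rho_i$ has ones exactly in $z_{i-1}$ and $z_i$, and no other row has ones in both;*
3. *the common rows are linearly independent.*

*Proof.* Consider a factorization with $2k+m$ terms. On the columns $y_w$, the common rows are the $2k$ cyclic intervals $I_v=\{v,\dots,v+k-1\}$. For $v\ne w$ we cannot have both $w\in I_v$ and $v\in I_w$. Hence the entries $(I_v,y_v)$ are covered by $2k$ distinct terms $T_v$. These terms vanish on the rare rows.

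The other $m$ terms must therefore cover the $2m$ entries
$$(\rho_1,z_0),(\rho_1,z_1),(\rho_2,z_1),(\rho_2,z_2),\dots,(\rho_m,z_m).$$
Two of these lie in a common rectangle only if they are consecutive in the list. So, after reordering, the $i$th term covers both ones of $\rho_i$. By (2), it meets no other row.

It follows that the terms $T_v$ factor the submatrix of common rows as $W_0H_0$, with $W_0$ square. By (3), $W_0$ is invertible, so every row $h$ of $H_0$ is a linear combination of common rows. By (1), $h(y_w)+h(y_{w+k})$ is then independent of $w$.

The row $h$ belonging to $T_v$ is positive at $y_v$ and zero at $y_w$ for $w\notin I_v$. It is therefore positive at $y_w$ for every $w\in I_v$. Only one row of $G$ has ones in all these columns. Thus each term meets a single row, and the left factor is monomial. ∎

**Lemma 2.** *Let a binary matrix $G'$ be obtained from a rigid matrix $G$ by appending some columns and one row $\rho$. Then $G'$ is rigid provided that:*

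1. *$\rho$ has at least two ones, including one in a new column $c$, and no old row has ones both in $c$ and in another column of the support of $\rho$;*
2. *every row of $G$ has a one in an old column outside the support of $\rho$.*

*Proof.* By (1), a term covering $(\rho,c)$ vanishes on $G$. The remaining terms factor $G$, so each restricts to one full row of $G$. By (2), they vanish on $\rho$. The first term then covers all of $\rho$, and by (1) it meets no other row. ∎

*Proof of Theorem 2.* Proposition 2 gives the lower bound. For the construction, let $A_P$ be largest and put $m'=\sum_{p<P}(A_p-2)$.

*Case 1: $A_P\le m'+3$.* This includes the case of equal $A_p$. Take $k=P$, and call $(p,a)$ rare when $a\ge2$. Each part has at most one more rare articulation than all other parts together. We can therefore list the rare articulations as $\rho_1,\dots,\rho_m$ with neighbors in different parts.

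Define $y_w$ by condition (1) of Lemma 1. Let $z_i$ contain whichever of $\rho_i,\rho_{i+1}$ exist, and give its other parts articulation $i\bmod2$. We have $2P+m+1=R+1$ images, and condition (2) holds.

To check (3), suppose a combination $x$ of common rows vanishes. Comparing $y_{p-1}$ with $y_p$ gives $x_{(p,0)}=x_{(p,1)}=:t_p$, and $y_0$ gives $\sum_pt_p=0$. Column $z_i$ then says that the $t_p$ sum to zero over the parts where $z_i$ is rare. Proceeding from $z_0$ along the path gives $t_p=0$ for every $p$. So the sample is rigid.

To compute the rank, let $x$ be any vector annihilating the sample. The same comparisons allow us to subtract a trivial vector so that $x$ vanishes on the common rows. Then $z_0,z_1,\dots$ successively give $x_{\rho_1}=x_{\rho_2}=\dots=0$. So the sample is faithful.

*Case 2: $A_P>m'+3$.* Take $k=P-1$. The rare rows are the $(p,a)$ with $p<P$ and $a\ge2$, together with $m'+1$ articulations of part $P$. List these $m=2m'+1$ rows with part $P$ in the odd positions.

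Define $y_w$ and $z_i$ as before. Each $z_i$ is an image, while each $y_w$ still lacks part $P$. The preceding check of (3) applies with $t_P=0$, so this matrix is rigid.

Partition the $y_w$ into $g=\min\{A_P-m'-1,\,2k\}$ nonempty groups. For each group in turn, assign it an unused articulation $a$ of part $P$ and append the image $(2,\dots,2,a)$. Lemma 2 applies at each step. Its condition (2) holds because every common row meets $z_0$ or $z_m$, every rare row meets some $z_i$, and each previously added row meets its own appended image.

If no articulation remains unused, we have $R+1$ images. Otherwise $g=2k$, and every articulation of part $P$ used so far appears exactly twice. For each remaining $a$, append $(0,\dots,0,a)$ and $(1,\dots,1,a)$. Lemma 2 gives a rigid sample of $2A_P$ images.

Finally, let $x$ annihilate the sample. The images $(2,\dots,2,a)$ show that $x$ is constant on the $g$ articulations assigned to groups. Using the $y_w$, subtract a trivial vector so that $x$ vanishes there and on the common rows. The path and the last appended images then give $x=0$. ∎

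### 3.1 Example of a Smallest Sample

The Swimmer family [3, 10] has $P=A=4$ and 256 images. Writing an image as its four limb positions, the construction selects

- the cycle 0000, 1000, 1100, 1110, 1111, 0111, 0011, 0001;
- the path 2000, 2211, 0220, 1122, 3002, 3311, 0330, 1133, 0003.

These 17 images admit exactly the same 16-element bases as all 256. Any 16 images admit a spurious factorization. □

## 4. Characterizing Random Samples

In this section all $A_p=A\ge3$. Let $H_N$ consist of the first $N$ of a sequence of independent uniform images, and put
$$\tau=\min\{N>R:\text{ every articulation appears at least twice in }H_N\}.$$
"With high probability" (w.h.p.) refers to $R\to\infty$, with $P$ and $A$ varying arbitrarily. Logarithms are natural.

**Theorem 3.** *W.h.p., $H_N$ is faithful exactly when $N\ge\tau$, and*
$$\tau=(1+o(1))\,A\max\{P,\log R\}.$$
*If $P\ge\log R+2\log\log R$, then $\tau=R+1$ w.h.p.*

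Put $L=\log R$ and
$$n_0=\max\{R+1,\lceil A(L+\tfrac12\log L)\rceil\},\qquad n=\max\{R+1,\lceil A(L+2\log L)\rceil\}.$$
Then $n_0/n\to1$, and $\mu:=n/A\ge\max\{P,L\}$. By passing to subsequences, we may treat two cases separately.

- In the *dense* case, $P\ge L^4$. Here $n_0=n=R+1$.
- In the *sparse* case, $P<L^4$. Here $\mu\le2L^4$, and both $A$ and $n$ are $R^{1+o(1)}$.

Let $E(U,V)$ count the ones in rows $U$ and columns $V$. A rectangle is *bulky* if both sides have size at least two. A row is *light* if it has fewer than $\mu/100$ ones in $H_{n_0}$. Treating such rows separately is a standard device from hitting-time theorems for random graphs. Fix $\eta=10^{-3}$ and $\varepsilon=10^{-7}$.

**Lemma 3.** *W.h.p., $n_0\le\tau\le n$ and $H_n$ has the following properties.*

- *(a) If $|U|,|V|\le k\le\varepsilon n$ for an integer $k\ge1$, then $E(U,V)\le\eta\mu k$.*
- *(b) If $|U|,|V|\ge\varepsilon n$, then $E(U,V)\ge0.9|U||V|/A$.*
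- *(c) In the dense case, every row has at least $0.9\mu$ ones, and bulky rectangles have area at most $0.7\mu$.*
- *(d) In the sparse case, bulky rectangles have area $4$. Light rows have disjoint supports and meet no bulky rectangle.*

*Proof.* The variable $E(U,V)$ is a sum of independent Bernoulli variables, one per part and column, with mean $|U||V|/A$.

(a) Chernoff's bound gives failure probability at most
$$(ek/(\eta n))^{\eta\mu k}\le(k/n)^{\eta\mu k/2}.$$
There are at most $(en/k)^{2k}\le(n/k)^{4k}$ pairs $U,V$. Since $\mu\to\infty$, the sum over $k$ tends to zero.

(b) The total failure probability is at most $4^n\exp(-\varepsilon^2n\mu/200)=o(1)$.

(c) The claim about rows fails with probability at most $Re^{-\mu/200}$. For $t=\lceil3\log n\rceil$, the expected number of $t\times t$ rectangles is at most $n^{2t}A^{-t^2}=o(1)$.

Fix $x$ rows, or $x$ columns, with $2\le x<t$. The number of positions where they all have ones is binomial, with mean at most $\mu3^{1-x}$. By Bernstein's inequality, it exceeds this bound by at most $O(\sqrt{\mu3^{1-x}xL}+xL)$, except with probability $n^{-2x}$. A union bound shows that all bulky rectangles have area at most $\frac23\mu+O(\sqrt{\mu L}+L^3)\le0.7\mu$.

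(d) The expected number of $2\times3$ and $3\times2$ rectangles is at most $(P^2\mu^3+P^3\mu^2)/A=o(1)$. Conditional on any two columns, Chernoff's bound shows that a given row is light with probability at most $e^{-0.9\mu}\le R^{-0.9}$.

Rows sharing a column belong to different parts, and different parts are independent. So the expected number of pairs of light rows sharing a column is at most $P^2nR^{-1.8}=o(1)$. The expected number of $2\times2$ rectangles meeting a light row is at most $P^2\mu^2R^{-0.9}=o(1)$.

It remains to locate $\tau$. The dense case follows from (c). In the sparse case, after $\lceil A(L+\lambda\log L)\rceil$ images, a given row has at most one nonzero entry with probability $q\sim L^{1-\lambda}/R$. For $\lambda=2$, a union bound gives $\tau\le n$. Multinomial counts are negatively associated [7], so the probability that all rows have at least two ones is at most $(1-q)^R$. For $\lambda=1/2$ this tends to zero, giving $\tau\ge n_0$. ∎

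For the rank we count dependencies modulo two, as in [2, 4].

**Lemma 4.** *W.h.p., $\operatorname{rank}H_{n_0}=R-P+1$.*

*Proof.* Write $N=n_0$ and $\nu=N/A\ge\max\{P,L+\frac12\log L\}$. If the rank is smaller, the left kernel over $\mathbb F_2$ contains a vector that is nonconstant on some part.

Consider the $2^{R-P}$ classes of vectors modulo those constant on every part. Choose from each class a representative with $s_p\le A/2$ ones in part $p$, and put $s=\sum_ps_p$. Some representative with $s\ge1$ must have the same inner product with every column. For a fixed representative, this has probability at most
$$2\Big(\frac{1+\beta}2\Big)^N,\qquad\beta=\prod_p\Big(1-\frac{2s_p}A\Big)\le\Big(1-\frac{2s}R\Big)^P\le e^{-2s/A}.$$
We show that these probabilities sum to $o(1)$.

First let $\sigma=s/A\le1$. Since $(1+e^{-2\sigma})/2\le e^{-\sigma+\sigma^2/2}$, these representatives contribute at most
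$$2\sum_{s=1}^A\Big[\frac{eR}s\,e^{-\nu(1-\sigma/2)}\Big]^s.$$
The bracket is at most $e^{3/2}Re^{-\nu}$ when $\sigma\le1/\nu$, and at most $e\nu^2e^{-\nu/2}$ otherwise. Both bounds tend to zero.

For $s>A$ we have $(1+\beta)/2<0.57$. If $N\ge3R$, the contribution is at most $2^{R+1}0.57^{3R}=o(1)$. Otherwise $P>L/3$, and we use three ranges.

- For $A<s\le R/5$, the contribution is at most $2\cdot2^{0.73R}\,0.57^R=o(1)$.
- For $R/5<s\le0.49R$, there are at most $(2-c)^R$ representatives, for an absolute $c>0$. Each contributes at most $2(\frac12+o(1))^R$.
- For $s>0.49R$, we have $\beta\le50^{-P}\le R^{-1.3}$. The contribution is at most $2^{R-P+1-N}e^{N\beta}=O(2^{-P})$. ∎

*Proof of Theorem 3.* Assume the conclusions of Lemmas 3 and 4. They give the stated estimates for $\tau$, and Proposition 2 handles $N<\tau$. It suffices to prove that $H_N$ is rigid for $N=\tau$.

Consider a cover of its ones by at most $R$ rectangles. Let $U$ consist of the rows $v$ for which no rectangle has row set $\{v\}$. If $U$ is always empty, the left factor of every factorization is monomial. So suppose $u=|U|\ge1$.

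At most $u$ rectangles have two or more rows. Among these, take those with a single column, and let $C$ be the set of their columns. Put $f=u-|C|$, and let $V$ be the other $N-u+f$ columns. There are at most $f$ bulky rectangles, and they cover all ones in $U\times V$. Thus
$$E(U,V)\le0.7\mu f,\qquad\text{and in the sparse case}\quad E(U,V)\le4f.\tag{1}$$
We contradict (1) in each of three cases.

*Suppose $u\le\varepsilon n$.* By (a), $E(U,C)\le\eta\mu u$. In the dense case this gives $E(U,V)\ge(0.9-\eta)\mu u>0.7\mu f$.

In the sparse case, each light row in $U$ has at least two ones, all in columns of $C$. Their supports are disjoint, so at most $|C|/2\le u/2$ rows of $U$ are light. Hence $E(U,V)\ge(1/200-\eta)\mu u>4f$.

*Suppose $k:=|V|\le\varepsilon n$.* Since $N>R$, we have $k>(R-u)+f$. Also $R\ge u\ge N-k\ge0.99n$, so $P\ge0.99\mu$. Each column has $P$ ones. Applying (a) to $V$ and the complement of $U$ gives
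$$E(U,V)\ge(P-\eta\mu)k>0.7\mu f.$$

*Suppose $u,|V|>\varepsilon n$.* We have $u|V|-fN=(u-f)(N-u)\ge0$. By (b), $E(U,V)$ is positive and at least $0.9fN/A\ge0.8\mu f$. ∎

**Remark 1.** The rigidity argument uses only supports. It therefore also determines the right factor when the ones of $H_N$ are replaced by arbitrary positive intensities.

## 5. Characterizing Families with Two Articulations

Example 1 of [10] shows that uniqueness fails for $P=A=2$. We show that independent copies of that example account for all factorizations of a large random sample.

Let $A=2$. A *matching* is a possibly empty set of disjoint pairs of parts. Associate to it the following $R=2P$ sets of rows:

- $\{(p,a)\}$, for each unmatched $p$ and $a\in\{0,1\}$;
- $\{(p,a),(q,b)\}$, for each matched pair $\{p,q\}$ and $a,b\in\{0,1\}$.

Every image is the disjoint union of those sets that it contains. Each matching thus gives a factorization of any sample.

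**Theorem 4.** *Let $A=2$ and $P\to\infty$. W.h.p., for all $N\ge2P+1$, the factorizations of $H_N$ are exactly those given by matchings. Their number is*
$$\sum_{j\le P/2}\frac{P!}{2^j\,j!\,(P-2j)!}.$$
*Their right factors are exactly the right factors of factorizations of $WH_N$, for every separable $W$.*

The bound $2P+1$ is optimal, since for $N\le2P$ the images themselves form another basis.

*Proof.* Put $n=2P+1$, $t=\lceil3\log n\rceil$, $\delta=n^{0.51}$ and $k=\lceil n^{0.8}\rceil$. W.h.p., $H_n$ has three properties.

1. It has no $t\times t$ rectangle.
2. Any $x<t$ rows from distinct parts, and any $x<t$ columns, have common ones in $n2^{-x}\pm\delta$ positions.
3. Let $X_1,\dots,X_k$ be disjoint sets of one or two rows, with all these rows in distinct parts. Let $Y_1,\dots,Y_k$ be disjoint sets of one or two columns. Then at least $k^2/32$ of the blocks $X_i\times Y_j$ consist of ones.

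Property (1) follows as in Lemma 3(c). Property (2) follows from Hoeffding's inequality and a union bound over $e^{O(\log^2n)}$ sets. In (3), the blocks are independent, and each consists of ones with probability at least $1/16$. The total failure probability is at most $n^{4k}e^{-k^2/128}=o(1)$.

Consider a cover of $H_n$ by at most $R$ rectangles. Label $X\times Y$ *wide* if $|X|\le|Y|$ and *tall* otherwise. Call the size of its smaller side its *width*. Enlarge the other side as far as possible.

A rectangle of width $x$ has area at most $xn2^{-x}+t\delta$. This is at most $n/2+t\delta$, and at most $3n/8+t\delta$ if $x\ge3$. There are exactly $Rn/2$ ones. So at most $8t\delta$ rectangles have width at least three. Moreover the *excess*, meaning total area minus the number of ones, is at most $Rt\delta<n^{1.52}$.

*One of the two labels occurs fewer than $n^{0.9}$ times.* Suppose not. Choose a maximal family of wide rectangles of width at most two that use disjoint sets of parts. If it has fewer than $k$ members, some set of fewer than $4k$ rows meets at least $n^{0.9}/2$ such rectangles. By (2), each covers at least $n/5$ ones in those rows. The excess is then at least $n^{1.9}/10-4kn$, a contradiction.

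The family therefore has at least $k$ members. Likewise, there are $k$ tall rectangles of width at most two with disjoint column sets. By (3) and the enlargement, at least $k^2/32>n^{1.52}$ entries are covered twice, again a contradiction.

*Suppose fewer than $n^{0.9}$ rectangles are tall.* Let each wide rectangle of width $x$ give charge $1/x$ to each of its rows. Consider a row with total charge at most one. It meets fewer than $t$ wide rectangles, say of widths $x_i$. The tall rectangles meet fewer than $tn^{0.9}$ columns, so (2) gives
$$\sum_i2^{1-x_i}\ge1-O(tn^{-0.1}).$$
The difference $1/x-2^{1-x}$ is zero for $x\le2$ and exceeds $1/(4t)$ for $3\le x<t$. Hence all $x_i\le2$. The charge is then a multiple of $1/2$, so it equals one.

Thus every row has charge at least one. The total charge is the number of wide rectangles, which is at most $R$. So there are exactly $R$ rectangles, all wide and of width at most two, and every row has charge one.

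A row $v$ consequently lies either in the single row set $\{v\}$, or in exactly two row sets $\{v,w\}$ and $\{v,w'\}$. In the latter case, $w$ and $w'$ are the two articulations of one part. Otherwise (2) would give an image containing $v$ but neither $w$ nor $w'$. Applying the same observation to $w$ and $w'$ shows that the row sets are those of a matching.

*Suppose fewer than $n^{0.9}$ rectangles are wide.* The same charging argument for columns gives at least $n>R$ tall rectangles, which is impossible.

Now restrict a factorization of $H_N$ to its first $n$ columns. We have shown that the columns of its left factor have the supports prescribed by a matching. Each one of $H_N$ can then be covered by only one term, which determines all the terms. Distinct matchings have distinct row sets, giving the count.

Finally, any factorization of $H_N$ gives one of $WH_N$. Conversely, restricting to the monomial rows of $W$, as in Proposition 1, turns a factorization of $WH_N$ into one of $H_N$ with the same right factor. ∎

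## 6. Discussion

### 6.1 Designed and Random Samples

The description of Type II non-identifiability in [10] needs just one image more than the number of generators. Random sampling attains this optimum once $P$ is slightly larger than $\log R$. For smaller $P$, its only additional cost is the wait for every articulation to appear twice.

### 6.2 Approximate NMFs

Our results concern exact factorizations. With $W=I$ and $R+1$ images, using $R$ of the images as a basis gives relative Frobenius error at most $(R+1)^{-1/2}$. Thus a unique exact solution can coexist with good approximate solutions that do not recover the parts. We leave open how many images are needed at a fixed noise level.
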